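\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Bounding Bayesian Regret with a Single Flow\\ for Games with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian games describe players who act on beliefs about payoffs and about one another, and who revise these beliefs as they play. Zhang, Imani and Lan adapted counterfactual regret minimization to this setting and bounded the average Bayesian regret by $\Delta|\mathcal I_i|\sqrt{|A_i|/T}$. We give a short, self-contained proof that is valid for arbitrary beliefs. First, we average the counterfactual values over types and rounds to obtain one signed flow on the game tree. Second, we prune the tree to a pure strategy. The regret is the flow gained between the root and the leaves, and flow is gained only at the player's own information sets. This step needs no induction over the tree, no hybrid strategies and no reach probabilities of the player. Finally, Blackwell's argument bounds each gain. The constant $\Delta$ is the one defined in the appendix of the original paper. We show that the last-round variant printed in its theorem is false, and give conditions under which the final posterior can still be used.
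\end{abstract}

\section{Introduction}

Bayesian games~\cite{harsanyi} model interaction among players who do not know all the data of the game. The unknown data are collected in a type, and each player holds a belief about it. When the game is repeated, this belief changes with every observation, and so does the expected payoff that the player is trying to maximize.

Counterfactual Regret Minimization (CFR)~\cite{zinkevich} runs regret matching~\cite{blackwell,hart} at every information set. Its analysis consists of a short local estimate and a longer decomposition of the overall regret into local regrets. The original decomposition introduces a full regret below each information set and proceeds by induction. Laminar regret~\cite{laminar} and regret circuits~\cite{circuits} reorganize this recursion. The decomposition is also known as an exact identity~\cite{lazy}, and other proofs telescope through hybrid strategies~\cite[Lemma E.1]{bai} or over the tree of information sets~\cite[Appendix A.2]{li}. Zhang, Imani and Lan~\cite{zhang} introduced Bayesian-CFR, which weights regrets by the current posterior. For their main regret bound~\cite[Theorems 3.6 and 3.7]{zhang}, they repeat the induction with types and then invoke posterior consistency and a regret bound for each type.

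In this paper, we prove that bound from a conservation law. We attach to each history a single number, its counterfactual value averaged over all types and rounds. Wherever chance or an opponent moves, this number is the sum of the numbers at the children. At the player's own information sets, its increments are the regrets that the algorithm stores. Summing ``children minus parent'' over the tree of a pure strategy therefore gives the decomposition in one display.

The cancellation itself is old. It underlies the performance difference lemma of Kakade and Langford~\cite{kakade}. The closest earlier argument is that of Tian, Gong and Jiang~\cite[Lemmas 1 and 2]{tian}, who apply it on the game tree to $(\pi^{\sigma'}(h)-\pi^{\sigma}(h))v^{\sigma}(h)$, a change in reach probability times a value, in order to evaluate a policy change. To reach a CFR bound from there, one builds this quantity for each round, type and comparator, rewrites its increments as advantages, factors out the comparator's reach probabilities, and sums. Our contribution is a choice of flow that makes these steps unnecessary: it does not depend on the comparator, and its increments are already the stored regrets. The saving over that route is modest, while the recursive proofs lose all their auxiliary regrets and recurrences. The local estimate is Blackwell's, unchanged, and we include its proof.

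No cited result is used in our proofs. Section~\ref{sec:constant} explains a discrepancy between two definitions of the constant in~\cite{zhang}. That paper's separate results on kernel posteriors and on neural approximation are neither needed nor reproved here.

\section{Background}

\subsection{Extensive-Form Bayesian Games}

Let $H$ be a finite tree of histories with root $\emptyset$ and leaves $Z$. At $h\notin Z$, the mover $P(h)$, a player or chance, chooses $a\in A(h)$ and play passes to $ha$. Fix a player $i$ with information sets $\mathcal I_i$, and put $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$. Let $\Theta$ be a finite set of types, and let $u_\theta:Z\to\mathbb R$ be the payoff of $i$ under type $\theta$. As in~\cite[Appendix B]{zhang}, we assume perfect recall.

\begin{assumption}\label{ass:recall}
All histories in an information set $I\in\mathcal I_i$ have the same sequence of earlier information sets and actions of player $i$. In particular, no path meets $I$ twice.
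\end{assumption}

In round $t$, player $i$ uses a behavior strategy $\sigma^t$ and holds a belief $p_t(\theta)=Pr(\theta\mid O^t)$ based on observations $O^t$. We allow $p_1,p_2,\ldots$ to be any distributions on $\Theta$. The move probabilities of chance and of the opponents may depend arbitrarily on $t$ and $\theta$. Their product along the path to $h$ is $\pi^t_{-i,\theta}(h)$. Against these move probabilities, let $U^t_\theta(\tau)$ be the expected payoff of a strategy $\tau$ of $i$, and let $v^t_\theta(h)$ be the expected payoff of $\sigma^t$ when play starts at $h$. Thus $v^t_\theta(\emptyset)=U^t_\theta(\sigma^t)$, and $v^t_\theta(z)=u_\theta(z)$ for $z\in Z$.

\subsection{Counterfactual Regret Minimization with Beliefs}

We recall the definitions in~\cite[Eqs.~(11)--(14)]{zhang}. The \textbf{Bayesian average overall regret} is
\begin{equation}\label{eq:overall}
R^T_{i,\Theta}=\max_\tau\frac1T\sum_{t=1}^T\sum_{\theta\in\Theta}p_t(\theta)\bigl(U^t_\theta(\tau)-U^t_\theta(\sigma^t)\bigr),
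\end{equation}
where $\tau$ ranges over the behavior strategies of $i$. Written out over the histories of $I$, the counterfactual regret of an action and its average are
\begin{equation}\label{eq:local}
r^t(I,a)=\sum_{\theta\in\Theta}p_t(\theta)\sum_{h\in I}\pi^t_{-i,\theta}(h)\bigl(v^t_\theta(ha)-v^t_\theta(h)\bigr),
\qquad
R^T_{i,\Theta}(I,a)=\frac1T\sum_{t=1}^T r^t(I,a).
\end{equation}
The \textbf{Bayesian immediate counterfactual regret} is $R^T_{i,\Theta,imm}(I)=\max_a R^T_{i,\Theta}(I,a)$. Write $x_+=\max(x,0)$, coordinatewise for vectors. Bayesian-CFR plays
\begin{equation}\label{eq:update}
\sigma^{t+1}(I,a)=\frac{R^t_{i,\Theta}(I,a)_+}{\sum_{b\in A(I)}R^t_{i,\Theta}(I,b)_+},
\end{equation}
and plays uniformly in the first round and whenever the denominator is zero.

\section{Bayesian-CFR as a Flow}

We first define the flow, then state the regret bounds, and then discuss their constant. The proofs are in the appendix.

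\subsection{Average the Values: One Number per History}

Define
\[
w^t(h)=\sum_{\theta\in\Theta}p_t(\theta)\,\pi^t_{-i,\theta}(h)\,v^t_\theta(h),
\qquad
w(h)=\frac1T\sum_{t=1}^T w^t(h).
\]
The value $v^t_\theta(h)$ is the mean of $v^t_\theta(ha)$ over the move at $h$. If the move is not $i$'s, its probability is absorbed into $\pi^t_{-i,\theta}(ha)$. Hence $w$ is conserved there:
\begin{equation}\label{eq:conserve}
\sum_{a\in A(h)}w(ha)=w(h)\qquad\text{if }P(h)\ne i.
\end{equation}
If the move is $i$'s, then $\pi^t_{-i,\theta}(ha)=\pi^t_{-i,\theta}(h)$, so definition~\eqref{eq:local} reads
\begin{equation}\label{eq:source}
\sum_{h\in I}\bigl(w(ha)-w(h)\bigr)=R^T_{i,\Theta}(I,a)\qquad\text{for }I\in\mathcal I_i.
\end{equation}

\subsection{Bayesian Regret Bounds}

A pure strategy $s$ selects an action $s(I)$ at each $I\in\mathcal I_i$. Let $H_s$ be the subtree of histories in which every move of $i$ agrees with $s$.

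\begin{theorem}\label{thm:decomp}
For any strategies and beliefs,
\[
R^T_{i,\Theta}=\max_{s\ \mathrm{pure}}\ \sum_{I\in\mathcal I_i:\ I\subseteq H_s}R^T_{i,\Theta}(I,s(I))
\ \le\ \sum_{I\in\mathcal I_i}R^T_{i,\Theta,imm}(I)_+.
\]
\end{theorem}

The inequality is~\cite[Theorem 3.6]{zhang}. The equality says that the flow at the leaves of $H_s$ exceeds the flow at the root by the total gained on the way. To bound each gain, let
\begin{equation}\label{eq:delta}
\Delta^T=\max_{t\le T}\ \max_{I\in\mathcal I_i}\ \max_{a,b\in A(I)}\bigl(r^t(I,a)-r^t(I,b)\bigr)
\end{equation}
be the largest belief-weighted gap between the counterfactual values of two actions. The main theorem, which corresponds to~\cite[Theorem 3.7]{zhang}, is the following.

\begin{theorem}\label{thm:main}
If player $i$ follows~\eqref{eq:update}, then for every $T\ge1$ and $I\in\mathcal I_i$,
\[
R^T_{i,\Theta,imm}(I)\le\frac{\Delta^T\sqrt{|A_i|}}{\sqrt T}
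\qquad\text{and}\qquad
R^T_{i,\Theta}\le\frac{\Delta^T\,|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.
\]
\end{theorem}

The beliefs need not converge, and the game need not be zero-sum. For an infinite type space with bounded payoffs and measurable data, both proofs apply with integrals in place of sums over $\theta$.

\subsection{The Constant and the Final Posterior}\label{sec:constant}

The constant is defined twice in~\cite{zhang}. With $u^t_\theta(a)$ denoting the counterfactual value of $a$, Lemma~C.1 of that paper, from which its theorem is deduced, uses
\[
\max_{t\le T}\max_{a,b}\sum_\theta p_t(\theta)\bigl(u^t_\theta(a)-u^t_\theta(b)\bigr).
\]
Maximized over information sets, this is exactly~\eqref{eq:delta}. The printed statement of the theorem instead uses $\sum_\theta p_T(\theta)\max_{a,b}(u^T_\theta(a)-u^T_\theta(b))$, which involves only the last round. With that constant the statement is false, even for an exact and consistent posterior. Appendix~\ref{app:examples} gives a counterexample. It also shows that the comparator in~\eqref{eq:overall}, which carries a type subscript in~\cite{zhang}, must be one strategy for all types, just as the update~\eqref{eq:update} is.

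A bound in terms of the final posterior is nevertheless available. Let $\Delta_\theta=\max_z u_\theta(z)-\min_z u_\theta(z)$ and $D_t=\sum_\theta p_t(\theta)\Delta_\theta$.

\begin{corollary}\label{cor:final}
We always have $\Delta^T\le\max_{t\le T}D_t$. If $p_t\to p$ and $\sum_\theta p(\theta)\Delta_\theta>0$, then for all sufficiently large $T$, Theorem~\ref{thm:main} holds with $D_T$ in place of $\Delta^T$. If moreover $\|p_t-p\|_1=o(t^{-1/2})$, this overall bound also holds, for all sufficiently large $T$, when every $p_t$ in~\eqref{eq:overall} is replaced by $p_T$.
\end{corollary}

The last assertion concerns the other form of overall regret, defined in~\cite[Eq.~(10)]{zhang}.

\section{Extending the Proof to Bayesian CFR+}

Bayesian CFR+ stores $Q^0=0$ and $Q^t(I,a)=(Q^{t-1}(I,a)+r^t(I,a))_+$, and uses $Q^t$ in place of $R^t_{i,\Theta}$ in~\eqref{eq:update}. Theorem~\ref{thm:decomp} does not depend on the update. Only the local estimate has to be checked, and this is done as for ordinary CFR+~\cite{tammelin}.

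\begin{corollary}\label{cor:plus}
The bounds of Theorem~\ref{thm:main} hold for Bayesian CFR+.
\end{corollary}

\section{Conclusion}

The regret bound for Bayesian-CFR follows from one cancellation on the game tree and one inequality for a squared norm. Types, beliefs and rounds are averaged into a flow before any comparator is chosen. Changing beliefs therefore add nothing to the analysis, and posterior consistency plays no part in it.

{\small
\begin{thebibliography}{99}
\bibitem{harsanyi} J.~C. Harsanyi. Games with incomplete information played by ``Bayesian'' players, Part I. \emph{Management Science}, 14(3):159--182, 1967.
\bibitem{zinkevich} M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret minimization in games with incomplete information. In \emph{NIPS}, 2007.
\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.
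\bibitem{hart} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68(5):1127--1150, 2000.
\bibitem{laminar} G.~Farina, C.~Kroer, and T.~Sandholm. Online convex optimization for sequential decision processes and extensive-form games. In \emph{AAAI}, 2019. arXiv:1809.03075.
\bibitem{circuits} G.~Farina, C.~Kroer, and T.~Sandholm. Regret circuits: Composability of regret minimizers. In \emph{ICML}, 2019.
\bibitem{lazy} Y.~Zhou, T.~Ren, D.~Yan, J.~Li, and J.~Zhu. Lazy-CFR: Fast and near-optimal regret minimization for extensive games with imperfect information. arXiv:1810.04433, 2018.
\bibitem{bai} Y.~Bai, C.~Jin, S.~Mei, and T.~Yu. Near-optimal learning of extensive-form games with imperfect information. In \emph{ICML}, 2022. arXiv:2202.01752.
\bibitem{li} B.~Li and L.~Huang. When are we near Nash? Certifying solutions in general-sum games. arXiv:2610.29300, 2026.
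\bibitem{zhang} Z.~Zhang, M.~Imani, and T.~Lan. Modeling other players with Bayesian beliefs for games with incomplete information. arXiv:2405.14122, 2024.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem{tian} Y.~Tian, Q.~Gong, and T.~Jiang. Joint policy search for multi-agent collaboration with imperfect information. In \emph{NeurIPS}, 2020. arXiv:2008.06495.
\bibitem{tammelin} O.~Tammelin, N.~Burch, M.~Johanson, and M.~Bowling. Solving heads-up limit Texas hold'em. In \emph{IJCAI}, 2015.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{thm:decomp}}

\begin{proof}
Since no path meets an information set of $i$ twice, a behavior strategy can draw all its actions in advance. It is thus a mixture of pure strategies, and it suffices to maximize~\eqref{eq:overall} over pure $s$. By the definition of $w$, the regret against $s$ is the left side of
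\[
\sum_{z\in Z\cap H_s}w(z)-w(\emptyset)
=\sum_{h\in H_s\setminus Z}\Bigl(\sum_{a:\,ha\in H_s}w(ha)-w(h)\Bigr)
=\sum_{I\in\mathcal I_i:\ I\subseteq H_s}R^T_{i,\Theta}(I,s(I)).
\]
The first equality holds because each history other than the root is a child exactly once. For the second, a history with $P(h)\ne i$ keeps all its children and contributes zero by~\eqref{eq:conserve}. By Assumption~\ref{ass:recall}, $H_s$ contains all or none of each $I\in\mathcal I_i$, so the remaining terms group as in~\eqref{eq:source}. Finally, each term on the right is at most $R^T_{i,\Theta,imm}(I)_+$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $I$, regard $r^t$ and $\sigma^t$ as vectors indexed by $A(I)$, and put $S^t=r^1+\dots+r^t$, with $S^0=0$. For $h\in I$, the value $v^t_\theta(h)$ is the $\sigma^t$-mean of $v^t_\theta(ha)$, so $\langle\sigma^t,r^t\rangle=0$. Zero therefore lies between the extreme entries of $r^t$, and $|r^t(a)|\le\Delta^T$ for $t\le T$. By~\eqref{eq:update}, $S^{t-1}_+$ is a multiple of $\sigma^t$, possibly zero, so it too is orthogonal to $r^t$. Since $(x+y)_+\le|x_++y|$ for real $x,y$,
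\begin{equation}\label{eq:potential}
\|S^t_+\|_2^2\le\|S^{t-1}_++r^t\|_2^2=\|S^{t-1}_+\|_2^2+\|r^t\|_2^2.
\end{equation}
Summing over $t$ gives
\begin{equation}\label{eq:sum}
T\,R^T_{i,\Theta,imm}(I)_+\le\|S^T_+\|_2\le\Bigl(\sum_{t=1}^T\|r^t\|_2^2\Bigr)^{1/2}\le\Delta^T\sqrt{|A_i|\,T}.
\end{equation}
This is the first bound, and Theorem~\ref{thm:decomp} gives the second.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:final} and~\ref{cor:plus}}

\begin{proof}[Proof of Corollary~\ref{cor:final}]
Fix $I$. By Assumption~\ref{ass:recall}, some pure $s$ has $I\subseteq H_s$, and $\sum_{h\in I}\pi^t_{-i,\theta}(h)$ is the probability of reaching $I$ when $i$ plays $s$. This sum is at most $1$, so~\eqref{eq:local} gives $r^t(I,a)-r^t(I,b)\le D_t$. The first assertion follows.

Next we show that $\|r^t\|_2^2\le(|A_i|-1)D_t^2$. This is clear if $r^t=0$. Otherwise, since $\langle\sigma^t,r^t\rangle=0$, the largest entry $\beta\ge0$ and the smallest entry $-\alpha\le0$ occupy different coordinates. Together they contribute $\alpha^2+\beta^2\le(\alpha+\beta)^2\le D_t^2$, and every other entry contributes at most $D_t^2$. If $D_t\to D>0$, then~\eqref{eq:sum} yields
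\[
\limsup_{T\to\infty}\sqrt T\,R^T_{i,\Theta,imm}(I)_+\le D\sqrt{|A_i|-1}<D\sqrt{|A_i|}=\lim_{T\to\infty}D_T\sqrt{|A_i|}.
\]
With Theorem~\ref{thm:decomp}, this proves the second assertion.

Replacing every $p_t$ by $p_T$ changes~\eqref{eq:overall} by at most $\frac1T\sum_{t\le T}\sum_\theta|p_T(\theta)-p_t(\theta)|\Delta_\theta$. Under the last hypothesis this is $o(T^{-1/2})$, which the strict inequality above absorbs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plus}]
Fix $I$. Summing $Q^t\ge Q^{t-1}+r^t$ and using $Q^T\ge0$ gives $Q^T\ge S^T_+$. Since $Q^{t-1}$ is a multiple of $\sigma^t$, inequality~\eqref{eq:potential} holds with $Q$ in place of $S_+$. Thus $\|S^T_+\|_2^2\le\|Q^T\|_2^2\le\sum_{t\le T}\|r^t\|_2^2$, and we conclude as in~\eqref{eq:sum}.
\end{proof}

\section{Counterexamples}\label{app:examples}

\paragraph{The last-round constant.}
Let $\Theta=\{0,1\}$ with a uniform prior. The opponent moves left or right. Type $0$ always moves left, and type $1$ tosses a fair coin. Player $i$ then chooses $a$ or $b$ without seeing this move. The payoff is $1$ if the type is $1$ and the action is $a$, and is $0$ otherwise. After each round, $i$ observes the history of moves.

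Suppose the true type is $0$. The exact posterior in round $t$ is $p_t(1)=1/(1+2^{t-1})$, so the belief converges to the truth. The first round gives $r^1=(1/4,-1/4)$. From then on the algorithm plays $a$, and $r^t=(0,-p_t(1))$. Both the immediate and the overall regret therefore equal $1/(4T)$. The last-round constant is $p_T(1)$, which here also equals $D_T$. The printed bound would give
\[
\frac1{4T}\le\frac{\sqrt{2/T}}{1+2^{T-1}},
\qquad\text{that is,}\qquad
1+2^{T-1}\le4\sqrt{2T}.
\]
This fails for every $T\ge5$.

\paragraph{A comparator that sees the type.}
Let $i$ make a single choice between two actions, with payoffs $(1,0)$ under one type and $(0,1)$ under the other. Let the belief be uniform in every round, as it is when the prior is uniform and only moves are observed. Then $r^t=0$ and the algorithm always plays uniformly. A comparator that may depend on the type gains $1/2$ in every round, so no vanishing bound holds against it. The average regret for each separate type is also $1/2$. Hence the bound for each type invoked in~\cite[Lemma C.1]{zhang} is not available for the update~\eqref{eq:update}, and~\eqref{eq:potential} must be applied after averaging over types.

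\end{document}
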